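# Scheduling fork-join computations with almost no polling

Claude

*Autonomous unpublished manuscript*

## Abstract

Low Cost Work Stealing executes only $O(PT_\infty)$ fences and Compare-And-Swap instructions in expectation, but it reads an uncached flag before each of the computation's $T_1$ nodes. We ask what scheduling costs when these reads are charged too. We consider binary fork-join computations, fixed in advance and revealed online, with work $T_1$ and span $T_\infty$. They run on $2\le P\le T_1$ lock-step processors without interrupts, and every shared-memory access takes $L$ steps.

Known analyses of periodic polling leave an additive overhead that grows as $\sqrt{T_1T_\infty/P}$. We give a randomized scheduler with expected execution time
$$T_1/P+O(LT_\infty\log T_1).$$
It makes $O(PT_\infty\log T_1)$ shared accesses of all kinds in expectation, and it knows neither $T_1$ nor $T_\infty$.

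Randomization is necessary. For work at most $W$ and span at most $S$, with $W\ge PLS$ and $S$ at least a suitable constant times $\log W$, the optimal worst-case overhead of deterministic schedulers is $\sqrt{LWS/P}$ up to logarithmic factors. For constant $P$ and $L$ and polylogarithmic span, the gap is exponential.

## 1 Introduction

A processor that keeps its work private avoids synchronization, but it must find out when other processors need that work. In the Low Cost Work Stealing algorithm of Rito and Paulino [11], a thief sets its victim's *targeted* flag, and the victim responds by exposing one node. The expected execution time is $O(T_1/P+T_\infty)$, and the expected number of fences and Compare-And-Swap (CAS) instructions is $O(PT_\infty)$.

One cost still grows with the work. The flag may not be cached, and it is read in every iteration of the scheduling loop. The analysis in [11] relies on this, because it needs requests to be answered in constant time. The alternative mentioned there is a signal, which leaves the watching to the machine.

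Reading the flag less often leads to a familiar trade-off. If a read costs $L$ and is made every $\delta$ steps, each processor spends about $LT_1/(P\delta)$ steps polling. Meanwhile, each node of the critical path may be delayed by $\delta$. The best choice of $\delta$ leaves an overhead of order $\sqrt{LT_1T_\infty/P}$.

Is this trade-off inherent? It may seem so, since the other processors can run out of work just after a busy one has polled. We show that it is inherent for deterministic schedulers, and that a randomized scheduler escapes it. In our scheduler, each processor sets aside a random half of the jobs it comes across. The time it spends on the other half is evidence that its reserve is large. Hence the longer all processors have been busy, the longer they can safely go without polling.

### 1.1 Related work

Blumofe and Leiserson [5] proved the $T_1/P+O(T_\infty)$ expected time bound for Work Stealing. Arora *et al.* [3] introduced the potential argument that we adapt. In both works, operations on a processor's own concurrent deque are accounted as work. Rito and Paulino [11] remove most of the synchronization from these operations, and Custódio *et al.* [7] evaluate that algorithm in practice.

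The closest bound to ours is due to Acar *et al.* [2]. For private deques polled at unit cost every $\delta$ steps, their analysis gives expected time $(1+O(1/\delta))T_1/P+O(\delta T_\infty)$. Heartbeat scheduling [1] exposes the oldest pending fork every $\delta$ steps. If an exposure costs $L$, it multiplies the work by at most $1+L/\delta$ and the span by at most $1+\delta/L$. Optimizing $\delta$ in either bound leaves a square-root overhead. From [1, 11] we take the idea of exposing only the topmost entry of a deque.

Gast *et al.* [8] analyze Work Stealing with communication latency for independent unit tasks, but their victims notice requests for free. Avis and Devroye [4] study a tree search that needs no interrupts, in which workers report back after a fixed budget. They determine its restart cost on random trees, which is linear in the work for a fixed budget. Wu and Kung [13] prove communication lower bounds for deterministic load balancing of trees. Our adversary, like theirs, decides the shape of the computation as it is executed.

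Two other ingredients are borrowed. Comparing two samples by swapping paired items at random is the symmetrization argument that goes back to Vapnik and Chervonenkis [12]. Distributing tasks by prefix sums is standard; see, for example, Cole and Ramachandran [6].

### 1.2 Contributions

All results are for fork-join computations in the model of Section 1.3.

1. We present *Reserve Work Stealing*, whose expected execution time is $T_1/P+O(LT_\infty\log T_1)$ with every poll charged (Theorem 3.6). To our knowledge, it is the first scheduler without interrupts whose overhead, counting both idle time and shared accesses, depends only logarithmically on the work. It improves on the square-root bound once $T_1/(PLT_\infty)\gg\log^2T_1$.
2. No scheduler can guarantee overhead $o(LT_\infty/\log 2L)$, so this bound is optimal up to logarithmic factors (Proposition 3.7).
3. Every deterministic scheduler suffers the square-root overhead, up to a logarithmic factor, in the parameter range given in the abstract (Theorem 4.2). This holds whatever execution order or exposure policy it uses. The bound is tight up to logarithmic factors for schedulers that know $W$ and $S$ (Proposition 4.3).

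### 1.3 Preliminaries

**Computations.** A *fork-join computation* is a dag of one of three forms:

- a single node;
- two computations in series, with an edge from the sink of the first to the root of the second;
- a *block*, consisting of a *fork* node, two computations in parallel (its left and right *branches*), and a *join* node.

The work $T_1$ is the number of nodes, and the span $T_\infty$ is the number of nodes on a longest path. A node is *ready* if it is unexecuted and its predecessors have been executed. Each node must be executed exactly once, when ready.

The dag does not depend on the scheduler's random choices. Initially only the root's name is known. Executing a node tells the processor the names of its successors and whether they are joins. Logarithms are in base 2.

**Machine.** There are $P$ processors, $2\le P\le T_1$. They have private memories, run in lock step and can count steps. They communicate only by *accesses* to shared memory. An access is a read, write or CAS of one word, including any fence it needs. It occupies the processor for $L\ge1$ steps and takes effect in the last one. Simultaneous accesses take effect in order of processor index, at no extra cost. A name, pointer or counter fits in a word.

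In each step a processor executes a node, works on an access, or waits. Each step may also include a constant amount of private bookkeeping, such as a push or a pop.

Nodes move one at a time. Suppose $p$ executes $u$, and $q\ne p$ executes a successor $v$ of $u$. Then, between the two executions, an access of $p$ must take effect, followed by an access of $q$ that *fetches* $v$. An access fetches at most one node. We call this the *transfer rule*.

**Cost.** A step in which a processor executes no node is *wasted*. An execution of length $T$ has *waste* $PT-T_1$ and *overhead* $T-T_1/P$. Its number of accesses is at most its waste divided by $L$.

## 2 Reserve Work Stealing

Each processor holds a few private deques, which we call jobs. Exposed nodes are kept in a shared array, the *pool*. A single shared flag, the *alarm*, replaces the *targeted* flags.

### 2.1 Jobs

A *job* consists of a ready *current node*, a deque of *frames*, and a pointer to a shared *record*. Frames and records stand for blocks that have been entered and not completed.

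A frame is *full* if it stores the root of its block's unstarted right branch. It is *spent* if the left branch is complete. A record counts its block's completed branches and points to the record of the enclosing block, if any. Jobs support two methods.

***advance*** executes the current node $u$ and then proceeds as follows.

- If $u$ is a fork, a full frame is pushed at the bottom, and the root of the left branch becomes current.
- If $u$ has a single successor that is not a join, that successor becomes current.
- If the successor is a join and the job has a frame, the bottom frame is inspected. If it is full, it becomes spent and its stored node becomes current. If it is spent, it is popped and the join becomes current.
- Otherwise the job *finishes*. Unless $u$ is the sink, the processor reports the completed branch to the job's record with a CAS. If the other branch was already reported, it *releases* the join as a new job with no frames, pointing to the enclosing record.

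***expose*** releases the job itself if it has no frames. Otherwise it replaces the top frame by a new record. This record points to the job's old record, and the job now points to the new one. If the frame was full, its stored node is released as a job with no frames that also points to the new record. If the frame was spent, the record starts with one branch reported.

Both methods preserve the following invariant. Consider the blocks that contain a job's current node in a branch, from outermost to innermost. They are represented first by the job's chain of records and then by its frames, from top to bottom. Hence every join becomes current exactly once, after both its branches complete, and some job exists until the sink is executed.

Each method makes $O(1)$ accesses, and *advance* makes none unless the job finishes. The *size* of a job is the number of calls to *advance* that would finish it if *expose* were never called. The scheduler does not know this size. However, a job stops at the first join that has a record, so **its size does not depend on what other jobs do**.

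### 2.2 The Reserve Work Stealing Algorithm

The execution is divided into *epochs*, each preceded by a *setup*. In a setup, every processor calls *expose* once on each job it holds. All released jobs are then placed in cells $1,\dots,n$ of the pool, and the alarm is cleared. If no job is left, the processors halt. Initially the only job is the root, which is released.

**Windows.** An epoch is a sequence of *windows*, common to all processors. A window has length $\max\{L,\lfloor t/16\rfloor\}$, where $t$ is the total length of the epoch's earlier windows. During a window, processors repeat the iteration of Algorithm 1.

Each window is followed by a *pause* of fixed length $O(L)$. In the pause, processors complete the iterations they have begun and then all read the alarm at the same step. If it is raised, the epoch ends.

**Seats.** A processor that has executed $y$ nodes since the computation began has $8\lceil\log(y+2)\rceil$ *seats*, kept in a circular list. Each seat is empty or contains one job.

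When an epoch begins, the processor's seats are empty, it has no job *booked*, and its variable *warned* is false. It groups the jobs it holds into *own pairs*, adding a dummy of size 0 if their number is odd. Seating or booking a dummy does nothing.

**Algorithm 1.** One scheduling iteration.

```
 1  if the current seat is empty then
 2      if not warned and no own pair is left then warned ← read(alarm)
 3      if warned then
 4          if no job is booked then wait for the window to end; return
 5          unbook one job and seat it
 6      else
 7          take the next own pair or, if none is left, (Probe(), Probe())
 8          toss a fair coin to seat one job of the pair; book the other
 9  if the current seat is occupied then
10      advance its job; empty the seat if the job finishes
11      if not warned then move to the next seat

    function Probe()
12      choose i uniformly from {0, 1, ..., n}
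13      if i = 0 then raise the alarm; return a dummy
14      if a CAS claims cell i then return its job, else return a dummy
```

A cell can be claimed once per epoch. Its job is fetched only when it is seated, at which point it ceases to be released and becomes *held*. Booking a pool job only records the cell's index privately. Bookings lapse when the epoch ends. Pool jobs that were not seated then stay in the pool, and held jobs stay with their processors.

Apart from the wait in line 4, an iteration takes at most $\kappa L$ steps for a constant $\kappa$. An alarm raised by an iteration is seen in the next pause. So a processor can become warned only in an iteration that begins in the epoch's last window.

### 2.3 A Pool Implementation

A cell contains a job and a claim bit. Seating the job erases it and leaves the bit set. If that job finishes in the same epoch and releases a join, the join is written into the vacated cell. Any other released job is kept by its creator until it can be written into the new pool.

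To build the new pool, each processor scans an equal share of the old one and counts the jobs in that share, together with the released jobs it has kept. Prefix sums on a binary tree give their positions in a fresh array. The same tree detects termination and announces the step at which the first window begins.

Let $m=8\lceil\log(T_1+2)\rceil$, an upper bound on the number of seats.

**Lemma 2.1.** *At the start of each setup, a processor holds at most $2m$ jobs. The setup after an epoch with $n$ pool cells takes $O(L(n/P+\log T_1))$ steps.*

*Proof.* We show by induction that, at each setup, a processor with $s$ seats holds at most $2s$ jobs. Note that $s$ never decreases. If the processor makes no probe during an epoch, it gains no job. Otherwise it has taken all its own pairs, of which there were at most $s$. It therefore ends the epoch with at most $s$ booked jobs of its own and at most $s$ seated jobs.

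In a setup, a processor thus handles $O(m)$ jobs and $\lceil n/P\rceil$ cells. The tree takes $O(L\log P)$ steps, and $P\le T_1$. ∎

## 3 Analysis

We first bound the waste of one epoch and then the number of epochs. Proofs not given here are in the appendix. In Lemmas 3.1 to 3.3 we fix an epoch with $n$ pool cells and condition on everything before its first window.

The main danger is that a processor runs out of work early in the last window, which may be very long. The following lemma shows that its booked jobs cover this period.

**Lemma 3.1 (Reserve).** *For each processor there is a random variable $Y\ge0$ with $E[Y]\le4$ such that the following holds. If the processor becomes warned after executing $w$ nodes in the epoch, then its booked jobs at that moment have total size at least $w/16-Y$.*

Next, the alarm is raised late enough for the pool to be used, and early enough to keep the probes few.

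**Lemma 3.2.** *The epoch ends with probability 1. Each job initially in the pool is seated and advanced with probability at least $1/4$. The expected number of probes is $O(n+P)$.*

Since windows grow geometrically, there are few pauses. Together with the two lemmas, this gives the cost of an epoch.

**Lemma 3.3.** *The expected waste of the epoch and the setup that follows it is $O(L(n+P\log T_1))$.*

### 3.1 Bounds on the expected number of epochs

Let $\psi(u)=16^{h(u)}$, where $h(u)$ is the number of edges on a longest path from $u$ to the sink. We assign potentials as follows.

- A released job with current node $u$ has potential $\psi(u)$.
- The frame of a fork $f$ has potential $\psi(f)/4$ if full, and $\psi(f)/8$ if spent.
- A held job with current node $u$ has potential $2\psi(u)$ plus that of its frames.

Let $\Phi$ be the total potential of all jobs.

**Lemma 3.4.** *No iteration increases $\Phi$. Moreover:*

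1. *Seating a released job and advancing it once decreases $\Phi$ by at least $5/8$ of that job's potential.*
2. *Calling expose on a held job decreases $\Phi$ by at least $1/4$ of that job's potential.*

**Lemma 3.5.** *Let $N$ be the number of epochs and $n_e$ the number of pool cells in epoch $e$. Then $E[N]=O(T_\infty)$ and $E\big[\sum_{e\le N}n_e\big]=O(PT_\infty\log T_1)$.*

**Theorem 3.6.** *In the model of Section 1.3, Reserve Work Stealing executes any fork-join computation in expected time*
$$\frac{T_1}{P}+O(LT_\infty\log T_1).$$
*The expected number of accesses, including all reads of the alarm, is $O(PT_\infty\log T_1)$.*

*Proof.* The first setup wastes $O(LP\log T_1)$ steps. Whether an epoch takes place is determined before its first window, so we may sum Lemma 3.3 over the epochs. By Lemma 3.5, the expected waste is $O(LPT_\infty\log T_1)$. Dividing by $P$ bounds the overhead, and dividing by $L$ bounds the accesses. ∎

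Out-degrees are at most two, so $\log T_1\le T_\infty$. The expected overhead is therefore $O(LT_\infty^2)$ whatever the work. The factor $LT_\infty$ is nearly unavoidable, by the usual argument for communication delays (compare [10]).

**Proposition 3.7.** *For all $P$ and $L$, there are fork-join computations of arbitrarily large span on which every execution has overhead $\Omega(LT_\infty/\log 2L)$.*

## 4 Comparison with Deterministic Schedulers

A deterministic scheduler can also keep a reserve, but an adversary can make each reserved job tiny. To be safe, the scheduler must then keep many ready nodes. This is costly too, because the adversary can enlarge exactly those nodes that stay on one half of the machine. The next lemma shows that one of these costs, or that of frequent polling, must be paid.

Let $B_0$ be a single node, and let $B_{D+1}$ be the block whose branches are two copies of $B_D$. We build computations from *stages* in series. A stage runs from the completion of the previous stage to the execution of its own sink.

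**Lemma 4.1.** *Fix a deterministic scheduler, any earlier stages, and an integer $x\ge L$. There is a next stage during which at least $Px/6$ steps are wasted. It has at least $P$ nodes, span $O(\log(Px))$, and work $O(Px^2\log(Px)/L)$.*

**Theorem 4.2.** *There is a constant $a$ with the following property. Let $W\ge PLS$ and $S\ge a\log W$ be positive integers. For every deterministic scheduler, even one that knows $W$ and $S$, some fork-join computation with $T_1\le W$ and $T_\infty\le S$ has overhead at least*
$$\frac{1}{24a\log W}\sqrt{\frac{LWS}{P}}.$$

*Proof.* Let $x=\lfloor\sqrt{LW/(PS)}\rfloor$. Then $x\ge L$ and $Px\le W$. Choose $a$ so that the stages of Lemma 4.1 have span at most $a\log W$ and work at most $aPx^2(\log W)/L$.

Build $K=\lfloor S/(a\log W)\rfloor\ge1$ stages, one after another. A stage reveals only the name of the next stage's root, which we fix beforehand. So later choices do not alter earlier parts of the execution.

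The total span is at most $S$, and the total work is at most $SPx^2/L\le W$. The overhead is at least $Kx/6$, and each floor loses at most a factor of two. ∎

**Proposition 4.3.** *Given bounds $W\ge T_1$ and $S\ge T_\infty$, a deterministic scheduler achieves overhead $O\big(\sqrt{L'WS/P}+L'S\big)$ on fork-join computations, where $L'=L\lceil\log P\rceil$.*

For example, take $P=2$, $L=1$ and $S=\lceil a\log W\rceil$. The optimal deterministic overhead is $W^{1/2\pm o(1)}$, while the expected overhead of Reserve Work Stealing is $O(\log^2W)$.

## 5 Conclusion

For fork-join computations on lock-step processors, requests for work need not be answered promptly. A random reserve lets polling intervals grow geometrically at almost no cost in idle time, and no deterministic scheduler can match this.

The model is meant for settings in which checking a flag costs something even when the flag has not changed. If a coherent cache makes such checks free, it acts as a signal, and Theorem 4.2 does not apply. We have also not charged for contention, or for the loss of locality caused by interleaving $O(\log T_1)$ jobs.

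We leave open whether the factor $\log T_1$ can be removed. We also leave open whether a similar bound holds without a common clock, or for the general dags of [11] when detecting that a node is ready is free.

## References

[1] U. A. Acar, A. Charguéraud, A. Guatto, M. Rainey, F. Sieczkowski. Heartbeat scheduling: provable efficiency for nested parallelism. PLDI 2018.

[2] U. A. Acar, A. Charguéraud, M. Rainey. Scheduling parallel programs by work stealing with private deques. PPoPP 2013.

[3] N. S. Arora, R. D. Blumofe, C. G. Plaxton. Thread scheduling for multiprogrammed multiprocessors. *Theory of Computing Systems* 34, 2001.

[4] D. Avis, L. Devroye. An analysis of budgeted parallel search on conditional Galton-Watson trees. arXiv:1703.10731.

[5] R. D. Blumofe, C. E. Leiserson. Scheduling multithreaded computations by work stealing. *Journal of the ACM* 46, 1999.

[6] R. Cole, V. Ramachandran. Efficient resource oblivious algorithms for multicores. arXiv:1103.4071.

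[7] R. Custódio, H. Paulino, G. Rito. Efficient synchronization-light work stealing. SPAA 2023.

[8] N. Gast, M. Khatiri, D. Trystram, F. Wagner. A new analysis of work stealing with latency. arXiv:1805.00857.

[9] J. Ville. *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.

[10] C. H. Papadimitriou, M. Yannakakis. Towards an architecture-independent analysis of parallel algorithms. *SIAM Journal on Computing* 19, 1990.

[11] G. Rito, H. Paulino. Scheduling computations with provably low synchronization overheads. arXiv:1810.10615.

[12] V. N. Vapnik, A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications* 16, 1971.

[13] I-C. Wu, H. T. Kung. Communication complexity for parallel divide-and-conquer. FOCS 1991.

## Appendix: Proofs

### Proof of Lemma 3.1

Fix an integer $i\ge4$ and let $c=2^i/(4i)$. Give a job of size $s$ the *value* $\min\{s,c\}/c\in[0,1]$, where the size is measured when its pair is taken. Let $U_k$ and $V_k$ be the total values of the jobs seated and booked, respectively, by the processor's first $k$ coin tosses. Both sequences stay constant after the last toss.

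The values $\alpha,\beta$ of a pair are determined by the dag and by the history of the whole machine before the toss. Given that history, the toss multiplies $(3/2)^{U_k-2V_k}$ by a factor whose expectation is
$$g(\alpha,\beta)=\tfrac12\left((3/2)^{\alpha-2\beta}+(3/2)^{\beta-2\alpha}\right).$$
The function $g$ is convex, and at the corners of $[0,1]^2$ it equals $1$, $35/36$, $35/36$ and $2/3$. So $g\le1$ on the square, and $(3/2)^{U_k-2V_k}$ is a nonnegative supermartingale starting at 1.

By Ville's inequality [9], such a process ever reaches $y$ with probability at most $1/y$. Let $F_i$ be the event that $U_k-2V_k\ge2i$ for some $k$. Then $\Pr[F_i]\le(4/9)^i$. Define
$$Y=2+\sum_{i\ge4}2^{i-2}\,\mathbf 1[F_i],\qquad\text{so that}\qquad E[Y]\le2+\tfrac14\sum_{i\ge4}(8/9)^i<4.$$

Suppose the processor becomes warned after $w$ nodes and $k$ tosses. If $w<32$, then $w/16-Y<0$ and there is nothing to prove. Otherwise choose $i\ge4$ with $2^{i+1}\le w<2^{i+2}$, so that $w/16<2^{i-2}$. If $F_i$ occurs, then again $w/16-Y<0$. Assume it does not.

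Consider the processor's nodes numbered $2^i+1,\dots,2^{i+1}$ in this epoch. While executing them it has at least $8i$ seats, and it executes exactly one node at a seat before moving to the next. A job never changes seats within an epoch. Hence a job supplies at most $\lceil2^i/(8i)\rceil\le c$ of these nodes, where the inequality uses $2^i\ge4i$. It also supplies no more than its size.

It follows that $cU_k\ge2^i$, that is, $U_k\ge4i$. Since $F_i$ does not occur, $V_k>i$. No booked job has been advanced since it was booked, so the booked jobs have total size at least $cV_k>2^{i-2}>w/16$. ∎

### Proof of Lemma 3.2

Let the probes take their indices, in order of time and then of processor, from one infinite sequence of independent uniform samples from $\{0,\dots,n\}$. There are finitely many nodes and own pairs, so probes continue until the alarm is raised. With probability 1 the first 0 of the sequence is therefore reached, and the epoch ends at the following pause. It cannot end earlier.

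An index $i\ge1$ appears before the first 0 with probability $1/2$, and in that case some probe claims cell $i$. The claiming iteration tosses its coin after the claim. With conditional probability $1/2$ it seats the job, and then it also advances it. This gives the bound $1/4$.

The expected position of the first 0 is $n+1$. The alarm is raised within $\kappa L$ steps of that sample being drawn. Every probing iteration begins by reading the alarm, which takes $L$ steps. So each processor makes only $O(1)$ further probes. ∎

### Proof of Lemma 3.3

Fix a processor, and let $k$ be the number of pairs it takes in the epoch. Call an iteration *plain* if it starts at an occupied seat and does not finish the job. A plain iteration takes one step and executes a node. The processor wastes steps in three ways.

**Other iterations.** Exactly $k$ iterations take a pair, at most $k$ seat a booked job, at most $2k$ finish a job, and at most one waits. Excluding the wait itself, they take at most $z=(4k+1)\kappa L$ steps.

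**Waiting.** Let $t$ be the total length of all windows but the last. Suppose the processor waits in line 4, having become warned after $w$ nodes. It was not warned before the last window, so $t\le w+z$. The last window therefore has length at most $L+(w+z)/16$.

Within that window, and before waiting, the processor ran all its booked jobs to completion. By Lemma 3.1 this took at least $w/16-Y$ steps. So it waits for at most $L+z/16+Y$ steps.

**Pauses.** Whether or not the processor waits, $t\le T_1+z$. The first window has length $L$, and each later one multiplies the total length by at least $33/32$. Hence there are $O(1+\log(1+t/L))=O(\log T_1+k)$ pauses, each of length $O(L)$.

Altogether the processor wastes $O(L(k+\log T_1))+Y$ steps. It has at most $m$ own pairs, by Lemma 2.1. By Lemma 3.2, the sum of $k$ over all processors thus has expectation $O(n+P\log T_1)$. Finally, $E[Y]\le4$, and Lemma 2.1 bounds the waste of the setup. ∎

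### Proof of Lemma 3.4

If $v$ is a proper descendant of $u$, then $\psi(v)\le\psi(u)/16$. Consider a call to *advance* with current node $u$. It removes the term $2\psi(u)$, and its other effects are as follows.

- At a fork, the new frame and current node add at most $\psi(u)/4+\psi(u)/8=3\psi(u)/8$.
- If the only successor of $u$ becomes current or is released, it adds at most $\psi(u)/8$. Popping a frame only lowers the potential.
- If the frame of a fork $f$ becomes spent, it loses $\psi(f)/8$, and the new current node adds at most $\psi(f)/8$.

So *advance* never increases $\Phi$. A released job has no frames and is advanced in the iteration that seats it. Its potential $\psi(u)$ is thus replaced by at most $3\psi(u)/8$. This proves claim 1 and shows that no iteration increases $\Phi$.

For claim 2, exposing a job with no frames halves its potential. Otherwise let $f$ be the fork of the top frame. The forks of the successive frames, followed by the current node, form a sequence of proper descendants. The job's potential is therefore at most
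$$\frac{\psi(f)}4\sum_{j\ge0}16^{-j}+\frac{\psi(f)}8<\frac{\psi(f)}2.$$
Exposing a spent frame decreases $\Phi$ by $\psi(f)/8$. Exposing a full frame decreases it by at least $\psi(f)/4-\psi(f)/16>\psi(f)/8$. Either decrease is at least a quarter of the job's potential. ∎

### Proof of Lemma 3.5

Let $\Phi_e$ be the potential just before the $e$-th setup, taken to be 0 after termination. By Lemma 3.4, the setup decreases $\Phi$ by at least a quarter of the potential of the held jobs.

Each job that was already released enters the pool. By Lemmas 3.2 and 3.4, the epoch decreases $\Phi$ in expectation by at least $\frac14\cdot\frac58>\frac18$ of the potential of these jobs. Hence $E[\Phi_{e+1}]\le\frac78E[\Phi_e]$.

We have $\Phi_1\le16^{T_\infty}$, and $\Phi\ge1$ while any job exists. By Markov's inequality,
$$\Pr[N>e]\le16^{T_\infty}(7/8)^e,$$
which gives $E[N]=O(T_\infty)$.

Apart from the root, each release is caused either by a call to *expose* or by the completion of a record that such a call created. By Lemma 2.1 there are at most $2mPN$ calls, and so at most $1+4mPN$ releases. Each release leads to one seating from the pool. By Lemma 3.2, the conditional expected number of such seatings in epoch $e$ is at least $n_e/4$. Therefore
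$$E\Big[\sum_{e\le N}n_e\Big]\le4\big(1+4mP\,E[N]\big)=O(PT_\infty\log T_1).\qquad∎$$

### Proof of Proposition 3.7

Put $K\ge P$ copies of $B_D$ in series, with $D=\lceil\log2L\rceil$. The span is $K(2D+1)$, and each copy has more than $L$ nodes.

Consider the $L$ steps beginning with the one in which a processor $p$ executes the root of a copy. No access of $p$ takes effect in these steps. By the transfer rule, no other processor executes a node in them, and so the copy is not completed. These intervals are thus disjoint, and each wastes at least $(P-1)L\ge PL/2$ steps. The overhead is at least $KL/2$. ∎

### Proof of Lemma 4.1

Let $M=\lceil2x/L\rceil$, and let $D$ be the least positive integer with $2^D>4Px(M+1)(D+2)$. Set
$$\lambda=4x(D+2),\qquad\tau=(M+1)\lambda.$$
Then $D=O(\log(Px))$ and $P\tau<2^D\le2P\tau=O(Px^2D/L)$.

The *reference run* is the execution in which the stage is $B_D$. We count time from the start of the stage. Since $B_D$ has $3\cdot2^D-2$ nodes, the reference run lasts more than $\tau$ steps. Let $X_t$ be the set of nodes of the stage that it has executed by time $t$.

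Let $X$ be a set of nodes of the stage that is closed under predecessors within the stage. To *trim to $X$* is to replace each maximal block whose fork is not in $X$ by a single node with that fork's name. This does not change what any node of $X$ reveals. If $X\supseteq X_t$, the execution up to time $t$ is therefore unchanged.

We use the following count twice. Suppose $n$ nodes are ready at time $t$, and we trim to $X_t$. Every unexecuted node of the stage that is not ready is then a join with a ready node inside one of its branches. A node lies in at most $D$ blocks. Hence:

$(*)$ *the unexecuted nodes of the trimmed stage are the $n$ ready nodes and at most $nD$ joins.*

**Case 1: at some time $t\le\tau$, at least $Px$ nodes are ready.**

Take the first such $t$. Then $t\ge1$. A step increases the number $n$ of ready nodes by at most $P$, so $Px\le n\le2Px$.

Assign to each ready node a *home*, namely a processor that executed one of its predecessors. Let $H$ consist of the $\lfloor P/2\rfloor$ processors that are home to the most ready nodes. Together they are home to at least $n/3$. Call the other processors *outsiders*.

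Trim to $X_t$, and extend each ready node $v_1$ into a chain $v_1,v_2,\dots$ as the execution proceeds. Let $b=6(D+2)$. If $v_j$ is executed by a processor of $H$ and $j<b$, its successor is a new node $v_{j+1}$. Otherwise the chain ends, and $v_j$ receives the successor that $v_1$ had after trimming. Since the scheduler is deterministic, this defines a fixed fork-join stage.

Outsiders execute at most one node of each chain. By $(*)$, they execute at most $n(D+1)$ nodes of the stage after time $t$. There are two possibilities.

- At least $n/6$ chains with home in $H$ are ended by an outsider. Each requires its own fetch, which takes effect during the stage. So at least $n/6\ge Px/6$ steps are wasted.
- Otherwise, $H$ executes all $b$ nodes of at least $n/6$ chains. The stage then lasts at least $nb/(6|H|)$ steps beyond $t$. There are at least $|H|$ outsiders, so together they have at least $nb/6=n(D+2)$ steps in this period. They waste at least $n\ge Px$ of them.

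The chains add at most $2Pxb$ nodes. No path meets two of them, so they add at most $b$ to the span.

**Case 2: Case 1 fails, and the reference run wastes at least $Px$ steps by time $\tau$.**

We keep $B_D$ as the stage.

**Case 3: neither of the above holds.**

Divide the first $\tau$ steps into $M+1$ intervals of length $\lambda\ge L$. An access that takes effect in one of the last $M$ intervals wastes $L$ steps within the first $\tau$. So there are fewer than $Px/L\le PM/2$ such accesses.

Hence there is an interval $I=(t,t+\lambda]$, with $t\ge\lambda$, in which fewer than $P/2$ accesses take effect. Choose a set $H$ of $\lfloor P/2\rfloor$ processors none of whose accesses takes effect in $I$. Again call the others outsiders.

Let $X$ consist of $X_t$ and the nodes that $H$ executes during $I$. By the transfer rule, $X$ is closed under predecessors. Our stage is $B_D$ trimmed to $X$.

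The new run agrees with the reference run up to time $t$. The processors of $H$ also behave identically throughout $I$, because they receive nothing from shared memory and their nodes reveal the same successors.

In the second half of $I$, the processors of $H$ have $|H|\lambda/2\ge P\lambda/6\ge Px$ steps. The reference run wastes fewer than $Px$ steps by time $\tau$, so they execute a node of the stage there. They do so in the new run as well. Thus the whole first half of $I$ belongs to the stage.

In the new run, the transfer rule prevents an outsider from executing during $I$ any descendant of a node in $X\setminus X_t$. Every node of the stage that would disappear on trimming to $X_t$ is such a descendant. Fewer than $Px$ nodes are ready at time $t$, so by $(*)$ the outsiders execute at most $Px(D+1)$ nodes in the first half of $I$.

In that half they have at least $(P/2)(\lambda/2)=Px(D+2)$ steps. So they waste at least $Px$.

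**Size of the stage.** In every case the span is $O(D)$ and the work is $O(2^D+PxD)=O(Px^2D/L)$. The stage has at least $P$ nodes. This is immediate in Cases 1 and 2, and in Case 3 it follows from $|X_t|\ge P\lambda-Px$. ∎

### Proof of Proposition 4.3

We keep the jobs, pool and setups of Section 2. Each processor has one seat and books nothing, and all windows have the same length $\lambda\ge L'$. A processor runs the job it holds. When it has none, it requests the next unclaimed cell of the pool, and it seats and advances that job in the same iteration. If no cell is left, it raises the alarm and waits for the window to end.

Requests are served in batches, which start at fixed intervals of $O(L')$ steps. The requesters of a batch climb a binary tree over the processors in lock step. At each level, each writes the number of requesters in its subtree, stamped with the batch number. It then reads the sibling's count, treating a stale count as zero.

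In this way each requester learns its rank and the size of the batch. All of them read a shared counter and add their ranks to obtain cell indices. The last requester then updates the counter. An iteration, apart from waiting for the window to end, thus takes $O(L')$ steps, and we lengthen the pauses accordingly.

An epoch now ends only after every job initially in the pool has been advanced. By Lemma 3.4, each setup and epoch together multiply $\Phi$ by at most $3/4$. So there are $O(S)$ epochs.

Each setup makes at most $P$ calls to *expose*. Hence the number of releases, the sum of the pool sizes and the number of iterations that are not plain are all $O(PS)$. These iterations and the setups contribute overhead $O(L'S)$.

Waiting occurs only in the last window of an epoch, so it contributes $O(\lambda S)$. The windows therefore have total length at most $W/P+O(\lambda S)$, and the pauses add an $O(L'/\lambda)$ fraction of this. The total overhead is
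$$O\left(\frac{L'W}{P\lambda}+\lambda S\right).$$
Taking $\lambda=L'+\big\lceil\sqrt{L'W/(PS)}\,\big\rceil$ completes the proof. ∎
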